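# Exact algorithms for locating a tree-shaped median facility: The case of short edges

Claude

*Autonomous unpublished manuscript*

**Abstract**

A subtree of length at most $A$, made of whole edges, is to be placed in an $n$-node tree so that the sum of the weighted distances from the nodes to the subtree is minimum. On a star this is the knapsack problem, which can be solved in time linear in $n$ plus polynomial in the largest item size. We ask what remains of this on a tree whose edge lengths are integers not exceeding $\Delta$. For unit node weights we give an exact algorithm with expected running time $O(n\Delta\log n+\Delta^{O(1)})$. Under the Strong Exponential Time Hypothesis, the factor $\Delta$ in the first term cannot be replaced by $\Delta^{1-\delta}$ for any $\delta>0$. For arbitrary nonnegative integer weights and fixed $\Delta$, we find the optimal values for all $A$ in expected time $n^{7/4}$, up to factors polylogarithmic in $n$ and the weights.

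*Keywords:* Facility location; Tree-shaped facility; Knapsack problems; Proximity

## 1. Introduction

Consider a tree $T=(V,E)$ on the nodes $v_1,\dots,v_n$, rooted at $v_1$ and numbered in depth-first order. For $j\ge2$, the edge $e_j$ joins $v_j$ to its parent and has a positive integer length $a_j$. Each node $v_j$ has a nonnegative integer weight $w_j$. All subtrees in this paper are *discrete*: a subtree is a single node or a connected union of whole edges. It is *rooted* if it contains $v_1$. Write $L(Y)$ for the length of a subtree $Y$ and $d(v,Y)$ for the distance from $v$ to $Y$, and put

$$F(Y)=\sum_{j=1}^n w_j\,d(v_j,Y).$$

For an integer budget $A$, $0\le A\le L(T)$, we study the problem

$$\text{Min } F(Y)\quad\text{s.t.}\quad L(Y)\le A,\quad Y\text{ is a subtree of }T,\tag{1.1}$$

and its restriction

$$\text{Min } F(Y)\quad\text{s.t.}\quad L(Y)\le A,\quad Y\text{ is a rooted subtree of }T.\tag{1.2}$$

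Throughout, $N=L(T)$, $W=\sum_jw_j\ge1$ and $\Delta=\max\{2,a_2,\dots,a_n\}$.

Minieka [15] solved the unweighted version that allows partial edges by a greedy algorithm. Hakimi et al. [11] observed that the discrete version contains the knapsack problem. Tamir [18] extended the greedy algorithm to arbitrary weights and gave fully polynomial approximation schemes for (1.1), (1.2) and the obnoxious model. His schemes are built on the left–right dynamic program of Johnson and Niemi [13], which solves (1.2) exactly in $O(nA)$ time.

If all edges have length 1, the greedy algorithm is exact. As soon as the lengths 1 and 2 both occur it is not, and the bound $O(nA)$ may be quadratic in $n$. The knapsack problem has no such jump. With item sizes at most $\Delta$ it is solvable in $O(n+\Delta^3)$ time [17], and, up to logarithmic factors, the exponent 3 has been lowered to 2 [6, 12] and below [7, 20]. Bounds of this form also hold for the multiple-choice knapsack problem [16, 19]. We ask whether short edges make the tree problem easy as well.

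The only subquadratic bound that we know to follow from earlier work makes no use of the distance objective. Subdividing the edges turns (1.2) into a tree sparsity problem on $N+1$ nodes. Cygan et al. [9] reduce that problem to $(\min,+)$-convolution, which is now known to be subquadratic [2]. The best convolution exponent of which we are aware is $1.834$, due to Liu (see [20]).

We prove the following. The notation $\tilde O$ hides factors polylogarithmic in $NW$, and our randomized algorithms always return a correct answer.

* For arbitrary weights, the optimal values of (1.1) and (1.2) for all budgets can be found in expected time $\tilde O(\Delta^2N^{7/4})$. For fixed $\Delta$ this is $\tilde O(n^{7/4})$.
* For unit weights, (1.2) can be solved deterministically in $O(n\Delta^{5/2})$ time, and in expected time $O(n\Delta+\Delta^{O(1)})$. Problem (1.1) can be solved in expected time $O(n\Delta\log n+\Delta^{O(1)})$. The same holds for positive weights with $W=O(n)$.
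* Under the Strong Exponential Time Hypothesis (SETH), neither problem can be solved in $\tilde O(n\Delta^{1-\delta}+\Delta^C)$ time for any constants $\delta>0$ and $C$, even with unit weights.

For unit weights, then, and assuming SETH, passing from a star to a tree multiplies the term linear in $n$ by essentially $\Delta$.

Several of our tools are borrowed. These are the reduced cost bound [4], the exchange of item sets of equal size [17], the use of a greedy solution to confine a convolution to a band [5], and the retention of a few best candidates for each size (cf. [16]). The lower bound is a short deduction from a theorem of Abboud et al. [1].

The new difficulty is that an optimal subtree can be far from the greedy one, even when $\Delta=2$. We show that it differs in only a few places from *some* greedy subtree. We then show that the choices along a long path split into a few concave sequences with arbitrary gaps, and we give a subquadratic algorithm for convolving with such a sequence.

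### 1.1. Notation and preprocessing

We work on a RAM with words of $O(\log(NW))$ bits, and we identify a subtree with its set of edges when convenient.

An edge $e_k$ is *below* $e_j$ if $v_k$ is a proper descendant of $v_j$. Two edges are *unrelated* if neither is below the other. An edge *heads* the set consisting of itself and the edges below it. A *branch* is a set headed by an edge incident to the root.

The *load* $W_j$ of $e_j$ is the total weight of $v_j$ and its descendants. Every set $S$ of pairwise unrelated edges below $e_j$ satisfies

$$\sum_{e_k\in S}W_k\le W_j-w_j.\tag{1.3}$$

In particular, loads do not increase along a downward path, and they strictly decrease if the weights are positive. The *saving* of a set $Y$ of edges is $P(Y)=\sum_{e_j\in Y}a_jW_j$. For rooted $Y$ we have $F(Y)=F(\{v_1\})-P(Y)$, so (1.2) asks for the largest saving.

The *greedy order* lists the edges by nonincreasing load, with ties broken by increasing index. Its first $i$ edges form a rooted subtree $G_i$, $i=0,\dots,n-1$. We call these the *greedy subtrees*.

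An *array* $\varphi$ assigns an integer or $-\infty$ to each index in an interval, and is $-\infty$ elsewhere. A *list* is a finite set of integer pairs $(x,p)$, read as a length and a saving. The *convolution* of $\varphi$ with a list is $s\mapsto\max_{(x,p)}\{\varphi(s-x)+p\}$. The *table* of a tree is the array whose entry $s$ is the largest saving of a rooted subtree of length exactly $s$.

We use the *Left–Right Algorithm* [13, 18] in the following form. To process $e_j$, keep a copy of the current array $\varphi$ and replace $\varphi(s)$ by $\varphi(s-a_j)+a_jW_j$. Then process the child edges of $e_j$ one after another, and finally take the entrywise maximum with the copy. If we start from the single entry $\varphi(0)=0$ and process the edges at the root, we obtain the table of $T$. Each edge costs a constant number of passes over an array. Here and below, subtrees are recovered by tracing back the maximizers.

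## 2. The structure of an optimal subtree

### 2.1. Comparison with the greedy subtrees

Let $Y$ be a rooted subtree. A *leaf edge* of $Y$ is an edge of $Y$ with no edge of $Y$ below it. A *frontier edge* of $Y$ is an edge outside $Y$ whose upper end is in $Y$.

Let $\pi_j$ be the position of $e_j$ in the greedy order. Call $Y$ *canonical* if, among the rooted subtrees of length $L(Y)$, it maximizes the saving and, subject to this, minimizes $\sum_{e_j\in Y}a_j\pi_j$. Problem (1.2) always has a canonical optimal solution.

**Proposition 2.1.** *Let $Y$ be canonical. For each $i$, either $G_i$ contains fewer than $\Delta$ frontier edges of $Y$, or fewer than $\Delta$ leaf edges of $Y$ lie outside $G_i$.*

**Proof.** We recall that two sequences of $\Delta$ integers from $[1,\Delta]$ have nonempty subsequences with equal sums. Indeed, let their prefix sums be $0=\alpha_0<\dots<\alpha_\Delta$ and $0=\beta_0<\dots<\beta_\Delta$, with $\alpha_\Delta\le\beta_\Delta$. Subtract each $\alpha_h$ from the least $\beta_k\ge\alpha_h$. The $\Delta+1$ differences lie in $\{0,\dots,\Delta-1\}$, so two of them coincide, and this gives the subsequences.

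Suppose that both alternatives fail. Then a nonempty set of frontier edges in $G_i$ has the same length as a set of leaf edges outside $G_i$. Add the first set to $Y$ and remove the second. The parent edge of an added edge lies in $G_i$ and is therefore not removed. Hence the result is a rooted subtree of the same length. Each added edge precedes each removed edge in the greedy order. So the saving does not decrease and $\sum a_j\pi_j$ strictly decreases, a contradiction. □

**Theorem 2.2.** *Every canonical subtree $Y$ is obtained from some greedy subtree $G_i$ by pruning at most $\Delta$ subtrees and attaching fewer than $\Delta$ downward paths. In particular, $Y$ and $G_i$ differ in fewer than $2\Delta$ branches.*

**Proof.** If $Y$ has fewer than $\Delta$ frontier edges, take $i=n-1$. Otherwise choose $i$ so that $G_i$ contains exactly $\Delta$ of them. By Proposition 2.1, fewer than $\Delta$ leaf edges of $Y$ then lie outside $G_i$.

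In both cases, each edge of $G_i\setminus Y$ is headed by a frontier edge of $Y$ that lies in $G_i$. Each edge of $Y\setminus G_i$ is on the path from $G_i$ to a leaf edge of $Y$ that lies outside $G_i$. □

The greedy subtree that corresponds to the budget can be far from optimal. Let $T$ consist of two paths of $m$ edges leaving the root. All lengths are 2, except that the last edge of the first path has length 1. The two far ends have weight $M=2m^2$, the other nodes have weight 1, and $A=2m-1$.

The first path saves at least $(2m-1)M$. Every other feasible rooted subtree has even length and saves at most $(2m-2)(M+m)$, which is less. The greedy order, however, alternates between the two paths. Thus the unique optimum and the longest feasible greedy subtree differ in $\Theta(n)$ edges.

### 2.2. Corridors

Fix $A<N$. Let $G$ be the longest greedy subtree with $L(G)\le A$, and let $\lambda$ be the load of the next edge in the greedy order. If $\lambda=0$ then $G$ is optimal, so assume $\lambda\ge1$. With $\oplus$ denoting symmetric difference, every set $Y$ of edges satisfies

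$$P(Y)-P(G)=\lambda\big(L(Y)-L(G)\big)-\sum_{e_j\in Y\oplus G}a_j|W_j-\lambda|.\tag{2.1}$$

Since $A-L(G)<\Delta$, every optimal solution $Y$ of (1.2) has

$$\sum_{e_j\in Y\oplus G}a_j|W_j-\lambda|\le\lambda\big(L(Y)-L(G)\big)\le\lambda(\Delta-1).\tag{2.2}$$

Let $\theta$ be an integer with $\theta\le\lambda\le1.1\,\theta$, and put $K=4\Delta$. An edge is *heavy* if its load is at least $1.4\,\theta$, *light* if its load is at most $0.7\,\theta$, and *medium* otherwise. Heavy edges lie in $G$, light edges do not, and both kinds have $|W_j-\lambda|\ge0.3\,\theta$. By (2.2), the heavy edges missing from an optimal $Y$ and the light edges present in it have total length less than $K$.

Call a heavy edge *forced* if its load exceeds $2\theta\Delta$, or if the heavy edges it heads have total length at least $K$. By (2.2) and the preceding remark, every optimal solution contains all forced edges. They form a rooted subtree of $G$. We contract this subtree into the root and subtract its length from $A$. Afterwards, each branch has all its loads at most $2\theta\Delta$ and has fewer than $K$ heavy edges.

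By (1.3), a medium edge has at most one medium child edge, and any edge lying between two related medium edges is medium. Hence the medium edges split into maximal downward paths whose top edges are pairwise unrelated. We call these paths *corridors*. By (1.3) again, a branch contains fewer than $3\Delta$ corridors.

A *junction* is the root or the lower end of a heavy edge. Every corridor starts at a junction. If $v$ is a junction or the lower end of a medium edge, its *light forest* consists of the sets headed by the light edges that descend from $v$.

We attach a list to every junction and every corridor. The list of a junction has one pair $(k,p)$ for each $k=0,\dots,K$. Here $p$ is the largest saving of a subtree of its light forest that contains the junction and has length at most $k$.

Now consider a corridor of $m$ edges. Let $x_i$ and $P_i$ be the length and saving of its first $i$ edges. Let $Q_k(i)$ be the largest saving obtained by attaching edges of total length at most $k$ from the light forests at the lower ends of these $i$ edges. The list of the corridor is

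$$\{(x_i+k,\;P_i+Q_k(i)) : 0\le i\le m,\ 0\le k\le K\}.\tag{2.3}$$

A pair $(x,p)$ in any of these lists stands for a set of edges with saving $p$ and length at most $x$. All the lists are found in $O(n\Delta)$ time. To do so, run the Left–Right Algorithm on the light forests with arrays of length $K+1$, treating the forests of each corridor from the top down.

A list is *concave* if its lengths are distinct and the chords joining consecutive pairs have nonincreasing slopes. The lengths may have arbitrary gaps. The pairs $(x_i,P_i)$ form a concave list, but the terms $Q_k(i)$ can destroy this property. The next proposition uses (1.3) to recover it.

**Proposition 2.3.** *The list (2.3) can be partitioned, in $O(\Delta)$ time per pair, into $O(\Delta^2\log(\Delta\theta))$ concave lists, in each of which $k$ is constant.*

**Proof.** Fix $k$. Let $\omega_1\ge\dots\ge\omega_m$ be the loads along the corridor, let $\omega_{m+1}=0$, and put $q_h=Q_k(h)-Q_k(h-1)$. By (1.3), every edge of the $h$th light forest has load at most $\omega_h-\omega_{h+1}$. Dropping this forest from a choice that attains $Q_k(h)$ shows that

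$$0\le q_h\le K(\omega_h-\omega_{h+1}).$$

Let $\bar P$ be the piecewise linear function through the points $(x_i,P_i)$, constant to the right of $x_m$. For $x\ge0$ define

$$C(x)=\bar P(x)+\sum_{h=1}^m q_h\min\{1,(x-x_h)^+/K\}.$$

Index $h$ changes the slope of $C$ by $q_h/K-(\omega_h-\omega_{h+1})\le0$ at $x_h$, and by $-q_h/K$ at $x_h+K$. Thus $C$ is concave. Moreover, $P_i+Q_k(i)=C(x_i)+b_i$, where

$$b_i=\sum_{h:\;x_i-K<x_h\le x_i}q_h\Big(1-\frac{x_i-x_h}{K}\Big).$$

The indices $h$ in this sum have $x_h+K\in(x_i,x_i+K]$. Hence the slope of $C$ drops by at least $b_i/K$ on that interval.

Each $Kb_i$ is an integer between $0$ and $K^2\theta$. Classify the indices $i$ by the residue of $x_i$ modulo $3K$ and by the dyadic interval $[\beta,2\beta)$ containing $b_i$, treating $b_i=0$ separately. This gives $O(\Delta\log(\Delta\theta))$ classes. A class with $b_i=0$ lies on the graph of $C$ and is concave.

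In any other class, take three consecutive lengths $x'<x<x''$, and let $\sigma$ be the right slope of $C$ at $x$. Since $x-x'\ge3K$, the chord from $x'$ to $x$ has slope at least $\sigma-\beta/(3K)$. With $d=x''-x\ge3K$, the chord from $x$ to $x''$ has slope at most

$$\sigma-\frac{\beta}{K}\cdot\frac{d-K}{d}+\frac{\beta}{d}=\sigma-\frac\beta K+\frac{2\beta}{d}\le\sigma-\frac{\beta}{3K}.$$

So this class is concave too. There are $K+1$ values of $k$, and each $b_i$ is a sum of at most $K$ terms. □

The *Compressed Algorithm* applies the Left–Right recursion to the heavy edges only. On reaching a junction, it convolves the current array with the list of the junction and with the list of each corridor that starts there.

Every finite entry $\varphi(s)$ of the final array is the saving of a rooted subtree of length at most $s$. Conversely, $\varphi(L(Y))\ge P(Y)$ whenever the light edges of $Y$ have total length at most $K$. Hence $\max_{s\le A}\varphi(s)$ is the optimal saving. Note that the whole construction depends on the budget only through $\theta$.

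## 3. Arbitrary weights

### 3.1. Convolution with a concave list

If a concave list has no gaps, convolution with it takes linear time by matrix searching (see [3]). With gaps, the task includes finding minimum witnesses of a Boolean convolution, for which Lingas and Persson [14] gave an $\tilde O(m^{3/2})$ algorithm on inputs of length $m$. As in their algorithm, we use the fast Fourier transform to count candidates in blocks. Here, however, the order of the candidates changes from one entry to the next. We follow it by random sampling, in the manner of Clarkson and Shor [8].

**Proposition 3.1.** *Suppose that the lengths in a concave list lie among $m\ge2$ consecutive integers. Then any $r$ consecutive entries of its convolution with an arbitrary array $\varphi$ can be computed in expected time $O((r+m)\,m^{2/3}\log m)$.*

**Proof.** It suffices to treat $r=m$. Let $S$ be the set of lengths. Extend the list to a concave function $g$ on the real line by linear interpolation and extrapolation.

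Call the required indices $s$ *rows*. At most $2m$ indices $y$ with finite $\varphi(y)$ can contribute to them, and these lie in an interval of length $2m$. Call them *columns*. Column $y$ is *admissible* in row $s$ if $s-y\in S$. In row $s$, rank all the columns by $\varphi(y)+g(s-y)$, with larger values on top and ties won by the larger $y$. We want the highest admissible column in each row.

For $y<y'$, concavity makes $g(s-y')-g(s-y)$ nondecreasing in $s$. So two columns change their relative order at most once as $s$ increases. Put $b=\lceil m^{2/3}\rceil$ and proceed as follows.

*Step 0:* Make each column a *pivot* independently with probability $1/b$. For each pivot and each other column, find by binary search the row, if any, at which their order changes. Sort these events by row.

*Step 1:* For a pivot $z$, let $U_z(s)$ be the set of columns ranked at or above $z$ in row $s$. Record this set in the first row, and again whenever more than $b$ of its events have occurred since the last record. Convolve the indicator of each recorded set with the indicator of $S$ by the fast Fourier transform. This gives, for every row, the number of admissible columns in the recorded set. The number of admissible columns in any $U_z(s)$ can now be found in $O(b)$ time, by correcting the count from the latest record.

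*Step 2:* Sweep the rows. Maintain the columns in buckets, where bucket $q$ holds those with exactly $q$ pivots strictly above them. Each event is an $O(1)$ update.

*Step 3:* When the sweep reaches row $s$, sort the pivots as $z_1,\dots,z_t$ from the top. Find by binary search the least $q$ such that $U_{z_q}(s)$ contains an admissible column, taking $q=t+1$ if there is none. The highest admissible column, if it exists, is in bucket $q-1$. Scan this bucket.

The expected number of pivots is at most $2m/b$. Each pivot has at most $2m$ events and therefore $O(m/b)$ records. So Steps 0–2 take expected time $O(m^3b^{-2}\log m)$.

The ranking in a given row does not depend on the sample. The scanned bucket is either the last bucket or the one containing a column that is fixed independently of the sample. Its expected size is therefore at most $2b$. Thus Step 3 takes expected time $O((m/b+b)\log m)$ per row, and the total is $O(m^{5/3}\log m)$. □

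### 3.2. The algorithm

Proposition 3.1 is useful for long corridors. Short branches are handled by Theorem 2.2 instead.

**Proposition 3.2.** *If every branch has length at most $\ell$, the table of the tree can be computed in $O(N\Delta\ell\log n)$ time.*

**Proof.** The tables of the individual branches take $O(n\ell)$ time by the Left–Right Algorithm. We merge them along a balanced binary tree.

Consider a union $B=B'\cup B''$ of two groups of branches, and a length $x$ attained by a rooted subtree of $B$. Let $H$ be the longest greedy subtree of $B$ with $L(H)\le x$, so that $x-L(H)<\Delta$. Let $Y$ be a canonical subtree of $B$ of length $x$, and let $G_i$ be the greedy subtree of $B$ given by Theorem 2.2.

Then $L(Y\oplus G_i)\le2\Delta\ell$. Since $G_i$ and $H$ are nested,

$$L(G_i\oplus H)=|L(G_i)-L(H)|\le2\Delta\ell+\Delta.$$

Hence $L(Y\cap B')$ is within $5\Delta\ell$ of $L(H\cap B')$. The latter number is obtained for all $x$ by one scan of the greedy order. So each entry of the table of $B$ is a maximum over $O(\Delta\ell)$ known splits, and each of the $O(\log n)$ levels takes $O(N\Delta\ell)$ time. □

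For a given $\theta$, the algorithm is as follows.

*Step 0:* Contract the forced edges. Call a branch *short* if its length is at most $\ell=\lceil\Delta N^{3/4}\rceil$, and *long* otherwise.

*Step 1:* Compute the table of the union of the short branches by Proposition 3.2.

*Step 2:* Starting from this table, run the Compressed Algorithm on the union of the long branches, with arrays indexed by $0,\dots,N$. Convolve with junction lists directly. For a corridor list, apply Proposition 3.1 to each concave list of Proposition 2.3 and take the entrywise maximum.

*Step 3:* Take prefix maxima, and add back the length and saving of the forced edges.

**Theorem 3.3.** *For arbitrary nonnegative integer weights, the optimal values of (1.1) and (1.2) for all budgets, and an optimal subtree for any one budget, can be found in expected time $\tilde O(\Delta^2N^{7/4})$.*

**Proof.** By Section 2.2, the algorithm solves (1.2) for every budget whose $\lambda$ lies in $[\theta,1.1\,\theta]$. A total of $O(\log(2W))$ values of $\theta$ covers all $\lambda\ge1$. For the remaining budgets the optimal value is zero.

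Step 1 takes $\tilde O(\Delta^2N^{7/4})$ time. There are at most $N/\ell$ long branches, and together they contain $O(N^{1/4})$ junctions and corridors. A junction costs $O(\Delta N)$. A corridor of length $u$ costs $\tilde O(\Delta^2Nu^{2/3})$ in expectation. The corridor lengths add up to at most $N$, so Hölder's inequality gives

$$\sum u^{2/3}=O(N^{1/12}N^{2/3})=O(N^{3/4}).$$

This proves the bound for (1.2).

For (1.1) we use the centroid recursion of [18]. Solve the rooted problem at a node $v$ whose removal leaves components with at most half the nodes, and recurse on the components. In each subproblem, the weights outside the component are moved to the nearest node of the component. The value of a subtree rooted at $v$ is $F(\{v\})$ minus its saving, and all the numbers $F(\{v\})$ are available in $O(n)$ time. There are $O(\log n)$ levels, and the subproblems on one level are edge-disjoint. □

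Faster general convolution improves the exponent further. Fix $\Delta$, let the weights be polynomially bounded, and suppose that $(\min,+)$-convolution takes $\tilde O(m^\rho)$ time with $5/3<\rho\le2$. In Proposition 3.2, the splits needed for $\ell$ consecutive entries are covered by one convolution of length $O(\ell)$, and the tables of single branches can be obtained from [9].

Step 1 then takes $\tilde O(n\ell^{\rho-1})$ time and Step 2 takes $\tilde O(n^2\ell^{-1/3})$. The choice $\ell=n^{3/(3\rho-2)}$ gives the exponent $2-1/(3\rho-2)$, which is less than $\rho$. For $\rho=1.834$ it is below $1.715$.

## 4. Positive weights

In this section $w_j\ge1$ for all $j$. Thus $n\le W$, the loads on a downward path are distinct, and the greedy order can be found by bucket sorting in $O(W)$ time. We consider one budget $A<N$ and take $\theta=\lambda$.

### 4.1. The rooted problem

Contract the forced edges, and put $R=\lceil5\Delta^2+6\Delta^{3/2}\sqrt\lambda\,\rceil$.

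**Proposition 4.1.** *Let $Y$ be a canonical optimal solution of (1.2). Then $L(Y\oplus G)\le R$, and the edges of $Y\oplus G$ on any one corridor have total length at most $3\Delta\sqrt\lambda$.*

**Proof.** We first show that one of the sets $Y\setminus G$ and $G\setminus Y$ is covered by $2\Delta$ downward paths. If fewer than $\Delta$ leaf edges of $Y$ lie outside $G$, this is true of $Y\setminus G$.

Otherwise, by Proposition 2.1, $G$ contains fewer than $\Delta$ frontier edges of $Y$. By (2.2), their loads add up to less than $2\lambda\Delta$. Each edge of $G$ has load at least $\lambda$, so by (1.3) these frontier edges head fewer than $2\Delta$ leaf edges of $G$. The paths to those leaf edges cover $G\setminus Y$.

Let $Z$ be the covered set and $t$ a positive integer. The loads in $Z$ lie on one side of $\lambda$. So each path has at most $t$ edges of $Z$ with $|W_j-\lambda|<t$. By (2.2), the other edges of $Z$ have total length at most $\lambda\Delta/t$. For $t=\lceil\sqrt{\lambda/\Delta}\,\rceil$ we get

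$$L(Z)\le2\Delta^2t+\lambda\Delta/t\le2\Delta^2+3\Delta^{3/2}\sqrt\lambda.$$

The lengths of the two sets differ by less than $\Delta$, again by (2.2). This proves the first claim.

On a corridor, $Y$ and $G$ both occupy initial segments. The same estimate, with one path and $t=\lceil\sqrt\lambda\,\rceil$, proves the second claim. □

At each moment of the Left–Right Algorithm or the Compressed Algorithm, some set of edges has been decided. We keep only the $2R+1$ entries whose index is within $R$ of the length that $G$ has on this set. In a corridor list we keep only the pairs for which $x_i$ is within $3\Delta\sqrt\lambda$ of the length that $G$ has on the corridor. By Proposition 4.1, the entries and pairs that lead to $Y$ survive, so both algorithms remain exact.

**Theorem 4.2.** *For positive integer weights, (1.2) can be solved deterministically in $O(W\Delta^{5/2})$ time, and in expected time $O(W+n\Delta+\Delta^{O(1)})$.*

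**Proof.** If $\lambda\le\Delta^2$, the Left–Right Algorithm takes $O(nR)=O(n\Delta^{5/2})$ time.

If $\lambda>\Delta^2$, then $R=O(\Delta^{3/2}\sqrt\lambda)$ and we use the Compressed Algorithm. There are $O(W/\lambda)$ corridors and $O(W/\lambda)$ branches with a heavy edge. Hence there are $O(\Delta W/\lambda)$ junctions. Each costs $O(\Delta R)$, for a total of

$$O(W\Delta^{7/2}/\sqrt\lambda).\tag{4.1}$$

A shortened corridor list has $O(\Delta\sqrt\lambda)$ distinct lengths, and we keep the best pair of each length. Direct convolution then costs $O(R\Delta\sqrt\lambda)=O(\Delta^{5/2}\lambda)$ per corridor. This proves the first bound.

For the second bound, suppose first that $\lambda\ge\Delta^{26}$. Then (4.1) is $O(W)$. Treat each shortened corridor list by Propositions 2.3 and 3.1, with $m=O(\Delta\sqrt\lambda)$. The expected cost per corridor is

$$O\big(\Delta^2R(\Delta\sqrt\lambda)^{2/3}\log^2\lambda\big)=O(\Delta^{25/6}\lambda^{5/6}\log^2\lambda)=O(\lambda^{155/156}\log^2\lambda)=O(\lambda).$$

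Including the preparation of the lists, the expected time is $O(W+n\Delta)$.

Suppose now that $\lambda<\Delta^{26}$. Then $R=\Delta^{O(1)}$, and each branch has at most $2\lambda\Delta=\Delta^{O(1)}$ edges. We show that only $\Delta^{O(1)}$ branches need to be considered.

For each branch whose top edge is light, form a list as we did for junctions. A *move* is one of the following changes to $G$ within a single branch:

(a) deleting the edges of $G$ headed by a heavy edge;

(b) adding the edges given by a pair in the list of a light branch, or of a junction other than the root;

(c) replacing the part of $G$ on a corridor by the edges given by a pair in its list.

Record each move by its change $x$ in length and its change $p$ in saving, using the lengths stated in the lists. There are $O(n\Delta)$ moves, and they are found in $O(n\Delta)$ time.

For each $x$ with $|x|\le R$, score every branch that has a move with this $x$ by the largest $p$ of such a move. Mark the $R$ highest scoring branches, or all of them if there are fewer. With linear-time selection, the marking takes $O(n\Delta+R)$ time.

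Let $Y$ be as in Proposition 4.1. Take a move (a) for each topmost heavy edge missing from $Y$, and a move (b) or (c) for each remaining place where $Y$ differs from $G$. There are at most $R$ such moves, each has $|x|\le R$, and any subset of them can be applied to $G$ together. Their changes satisfy $\sum x=L(Y)-L(G)$ and $\sum p\ge P(Y)-P(G)$.

If one of these moves lies in an unmarked branch, then $R$ marked branches offer a move with the same $x$ and at least the same $p$. The other moves touch at most $R-1$ branches, so we can substitute a move in an untouched marked branch. Repeating this gives an optimal solution that agrees with $G$ on every unmarked branch.

We may therefore fix $G$ on the unmarked branches. The Left–Right Algorithm solves the problem on the at most $(2R+1)R$ marked branches in $\Delta^{O(1)}$ time. □

### 4.2. The unrestricted problem

The centroid recursion is not suitable here, since its subproblems keep the total weight $W$. We use (2.1) to locate the optimal subtree instead.

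**Theorem 4.3.** *For positive integer weights, (1.1) can be solved in expected time $O(W+n\Delta\log n+\Delta^{O(1)})$.*

**Proof.** Root $T$ at a weighted centroid, so that every load is at most $W/2$. Define $G$, $\lambda$ and the light edges as before, but contract nothing. For a subtree $Y$, let $X$ be the path from the root to the highest node of $Y$. Then

$$F(Y)=F(\{v_1\})-P(Y)+\sum_{e_j\in X}a_j(W-2W_j).\tag{4.2}$$

Let $Y$ be optimal. Since $F(Y)\le F(G)$, (2.1) gives

$$\sum_{e_j\in Y\oplus G}a_j|W_j-\lambda|+\sum_{e_j\in X}a_j(W-2W_j)\le\lambda(\Delta-1).\tag{4.3}$$

An edge of $X$ is not in $Y$, and it is in $G$ if $W_j>\lambda$. So it contributes at least $(W_j-\lambda)+(W-2W_j)\ge W/2-\lambda$ to the left side. If $\lambda\Delta<W/2$, it follows that $X$ is empty, and Theorem 4.2 applies.

Assume now that $\lambda\Delta\ge W/2$, and put $t=\lceil\sqrt{2\lambda\Delta}\,\rceil$. Any $t+1$ distinct nonnegative integers add up to more than $\lambda\Delta$. By (4.3), therefore, $X$ has at most $t$ edges, and a downward path has at most $t$ edges in each of $G\setminus Y$ and $Y\setminus G$.

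Suppose that $G$ contains a path of $2t+1$ edges starting at the root. Its middle edge is not in $X$. If that edge were missing from $Y$, the last $t+1$ edges of the path would all be in $G\setminus Y$. So it belongs to $Y$, and we apply Theorem 4.2 with one of its ends as the root.

Otherwise, every edge of $Y$ is among the first $3t$ edges of a path from the root. By (4.3), the light edges of $Y$ have total length less than $K$. We compute one candidate for each of the following two cases and keep the better one.

If $Y$ has only light edges, then $L(Y)<K$. The Left–Right Algorithm with budget $\min\{A,K\}$, combined with the centroid recursion, finds an optimum in $O(n\Delta\log n)$ time.

Suppose that $Y$ has a nonlight edge. The nonlight edges of $T$ form a rooted subtree with at most $W/(0.7\lambda)<3\Delta$ leaf edges. Retain the at most $9\Delta t$ nonlight edges that are among the first $3t$ on a path from the root. At each retained node, also retain a subtree of its light forest with the largest saving for each budget $0,\dots,K$. This takes $O(n\Delta)$ time.

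Each light part of $Y$ can be replaced by a retained one without increasing the length or decreasing the saving. So the retained tree contains an optimum. Move every other weight to the nearest retained node, which changes $F$ by a constant on the subtrees of the retained tree.

The retained tree has length $O(\Delta^3t)=\Delta^{O(1)}\sqrt W$. Theorem 3.3 solves the problem on it in expected time $\Delta^{O(1)}\tilde O(W^{7/8})$, which is $O(W+\Delta^{O(1)})$. □

## 5. Lower bounds

SETH asserts that for no $\varepsilon>0$ can $k$-SAT on $m$ variables be solved in $O(2^{(1-\varepsilon)m})$ time for every $k$. For randomized algorithms we use its randomized form.

We need the Direct-OR theorem of Abboud et al. [1]. Assume SETH and let $\gamma,\varepsilon>0$. Then no algorithm decides in $O(k^{1+\gamma-\varepsilon})$ time whether at least one of $k$ given Subset Sum instances has a solution. This holds for instances with targets $O(k^\gamma)$ and $O(\log k)$ numbers each, where the constants may depend on $\gamma$ and $\varepsilon$.

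**Theorem 5.1.** *Assume SETH, and let $0<\delta<1$ and $C\ge1$. Neither (1.1) nor (1.2) can be solved in $\tilde O(n\Delta^{1-\delta}+\Delta^C)$ time, even on trees of depth two with unit weights.*

**Proof.** Put $\gamma=1/C$. Take $k\ge3$ instances with targets $B_i=O(k^\gamma)$ and at most $q=O(\log k)$ positive numbers each, none exceeding its target. Let $B=(q+1)\max_iB_i$.

Add the number $B-B_i$ to instance $i$ and change its target to $B$. The original numbers add up to less than $B$, so the answer is unchanged. Pad each instance with copies of $B+1$ until it has exactly $q+1$ numbers.

Give the root $k$ edges of length $B+1$. To the lower end of the $i$th edge attach $q+1$ leaves, whose edge lengths are the numbers of instance $i$. All weights are 1, and $A=2B+1$.

A feasible subtree contains at most one root edge. So the optimal saving in (1.2) is $(q+2)(B+1)+B$ exactly when some instance has a solution. By (4.2), a feasible subtree that misses the root has value at least

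$$F(\{v_1\})-A+(B+1)\big(n-2(q+2)\big)>F(\{v_1\}).$$

Hence (1.1) has the same optimum as (1.2).

Here $n=O(k\log k)$ and $\Delta=O(k^\gamma\log k)$. An algorithm with the stated bound would take $\tilde O(k^{1+\gamma-\gamma\delta})$ time, contradicting the Direct-OR theorem with $\varepsilon=\gamma\delta/2$. □

For arbitrary weights there is a second obstacle, already for constant $\Delta$. In *minimum-witness convolution* we are given $S,S'\subseteq\{0,\dots,m-1\}$. For each $s$ we must find the least $i\in S$ with $s-i\in S'$, if there is one. We know of no near-linear algorithm for this problem; see [10, 14].

**Proposition 5.2.** *Minimum-witness convolution reduces in linear time to computing the optimal values of (1.2) for all budgets on a tree with $n=O(m)$, $W=O(m)$ and $\Delta\le4$.*

**Proof.** Take two paths of length $4m$ leaving the root, with nodes at all multiples of 4. Add nodes at the distances $4i+1$, $i\in S$, on the first path, and at $4i'+2$, $i'\in S'$, on the second. The far ends have weights $M=4m+1$ and $M+1$, respectively. All other weights are zero.

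A subtree that extends to distances $x$ and $y$ along the two paths saves $M(x+y)+y$, where $y<M$. Its length is $4s+3$ exactly when $x=4i+1$ and $y=4i'+2$ with $i+i'=s$. Divide the optimal saving for the budget $4s+3$ by $M$. The quotient shows whether $s$ has a witness. If it does, the remainder gives the largest $i'$, and hence the least $i$. □

## 6. Final comments

The linearity of the objective matters. Tamir [18] also considers a covering objective, in which a node pays a penalty when it is farther from the facility than a given radius. With zero radii and unit lengths, that problem is tree sparsity, which is equivalent to $(\min,+)$-convolution [9]. Our arguments do not cover the obnoxious model either, because the exchange of Proposition 2.1 works against its objective.

Two gaps remain. The exponent in the additive term $\Delta^{O(1)}$ of Section 4 is large. Those bounds serve to identify the coefficient of $n$, while the deterministic bound $O(W\Delta^{5/2})$ needs only dynamic programming. For arbitrary weights and fixed $\Delta$, we do not know whether the exponent for all budgets can be lowered to $3/2$, or whether a single budget can be handled in near-linear time.
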